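# Nonparametric Maximum Likelihood Estimation of Stationary Gaussian Laws: A Sharp Threshold for Existence and Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

The exact likelihood of $m$ independent records of length $n$ from a real, centered, stationary Gaussian process is maximized over all such processes, without compactness, smoothness, or a penalty. For every true law with nonsingular covariance matrices, the probability that a maximum exists rises from near zero to near one in a window of width $O(\sqrt n)$ around a number $m_n^*\in(n/4,\lceil n/2\rceil]$. Suppose in addition that the true spectral density is bounded away from zero and infinity. Then $m_n^*\le(1/2-c)n$ for large $n$, and if $(m-m_n^*)/\sqrt n\to\infty$, every global maximizer has Kullback–Leibler error $O(n/m)$ with probability tending to one. In particular, it is consistent. The sharpness follows from a threshold theorem for arbitrary increasing properties of the span of Gaussian vectors, which also applies to the boundedness of the likelihood in every scale-invariant Gaussian covariance model.

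*Mathematics Subject Classification (2020):* Primary 62M15; Secondary 62G20, 62H12, 60D05.

*Key words:* Exact likelihood; Stationarity; Toeplitz covariance; Existence; Consistency; Sharp threshold; Random subspace.

## 1 Introduction

This paper determines, for Gaussian processes, how much data the exact likelihood needs when stationarity is the only restriction on the model. There are two conclusions. First, the existence of the maximum likelihood estimator (MLE) has a sharp threshold, at a number of independent records proportional to their length. Second, for a spectral density bounded away from zero and infinity, consistency has the same threshold. Below the transition window the likelihood is unbounded. Above it every global maximizer has the error expected of a regular model with $n$ parameters.

The question comes from Sagara (2004), who proposed maximizing the exact likelihood over a nonparametric set of stationary ergodic laws. His theorem on existence and consistency assumes that this set is relatively compact in total variation. Distinct stationary ergodic laws are mutually singular, so such a set contains only finitely many laws of the observed process. It remains to understand what the method does on a fully nonparametric set.

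For Gaussian laws this is the Toeplitz covariance problem of Burg, Luenberger, and Wenger (1982). Fuhrmann and Miller (1988) showed that the likelihood is unbounded when the data lie in the range of a singular covariance of the model, and drew attention to the case of a single record. At the other extreme, Zwiernik, Uhler, and Richards (2017) showed that the likelihood of a linear covariance model behaves well when $m$ is a sufficiently large multiple of $n$. The transition found here lies between these regimes. It occurs while the sample covariance matrix is singular, even after symmetrization by time reversal.

Maximum likelihood thresholds are usually defined by existence with probability one or with positive probability (Buhl (1993), Uhler (2012), and Homs, Kuznetsova, and Stolz (2026)). These definitions do not locate the sample size at which existence becomes likely. Candès and Sur (2020) located it for logistic regression, where the obstruction is a convex cone and the theory of Amelunxen, Lotz, McCoy, and Tropp (2014) applies. The obstruction here is a nonconvex cone of polynomials with all their zeros on the unit circle. We therefore prove a threshold theorem that needs no convexity. To our knowledge, both that theorem and the transition for stationary laws are new.

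Section 2 formulates the problem and identifies the obstruction to existence. Section 3 states the main results, and Section 4 describes the methods and their sources. Section 5 contains auxiliary results, and Section 6 contains the proofs.

## 2 Description of the Problem

Let $P$ be the law of a real, centered, stationary Gaussian sequence with autocovariances $(r_j)$. We assume throughout that $\Sigma=\Sigma_n=(r_{i-j})_{0\le i,j<n}$ is positive definite and that $n\ge4$. The records $X_1,X_2,\dots$ are independent $N(0,\Sigma)$ vectors, and
$$S=\frac1m\sum_{i=1}^mX_iX_i^{\top}.$$

A vector $a\in\mathbb R^n$ is identified with the polynomial $a(z)=\sum_{j<n}a_jz^j$. If $\sigma$ denotes normalized arc length on the unit circle, then the Euclidean norm $\|a\|$ is the norm in $L^2(\sigma)$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $T_k$ is the leading $k\times k$ block of $T$.

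### 2.1 Maximum Likelihood over All Stationary Gaussian Laws

Let $\mathscr T_n$ be the set of positive definite symmetric Toeplitz matrices of order $n$. Each is the covariance matrix of $n$ consecutive values of a stationary ergodic Gaussian process; see (F7)(c) below. Maximizing the exact likelihood over all nondegenerate centered stationary Gaussian laws, or over the ergodic ones, is therefore the problem
$$\inf_{T\in\mathscr T_n}D(T),\qquad D(T):=\log\det T+\operatorname{tr}(T^{-1}S).\tag{$\mathbb P_{m,n}$}$$
An *MLE* is a global minimizer $\hat T=(\hat r_{i-j})$ of $(\mathbb P_{m,n})$.

Some results use the following condition. It restricts the true law only, and is never imposed on the candidates $T$.

**Assumption 2.1.** There are a function $f$ and a constant $b>0$ such that $b\le f\le1/b$ and $r_j=\int z^jf\,d\sigma$ for all $j$.

### 2.2 The Critical Cone

**Definition 2.1.** The *critical cone* $K\subset\mathbb R^n$ consists of zero and the vectors $a$ for which $a(z)$ has $n-1$ zeros on the unit circle, counted with multiplicity. The nonzero members with simple zeros form the set $K^\circ$.

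The cone $K$ is closed. Put
$$\delta_m^2:=\min\{a^\top Sa: a\in K,\ \|a\|=1\},\qquad N_n:=\min\{m:\delta_m>0\}.$$
Thus $N_n$ is the first $m$ at which no nonzero member of $K$ is orthogonal to $X_1,\dots,X_m$.

**Theorem 2.1.** *With probability one, $N_n\le\lceil n/2\rceil$, an MLE exists for every $m\ge N_n$, and the likelihood is unbounded for every $1\le m<N_n$.*

## 3 Main Results

Define $m_n^*:=\mathbb EN_n$. This number depends only on $\Sigma_n$.

### 3.1 The Threshold for Existence and Consistency

**Theorem 3.1.**

(i) *There is an absolute constant $C$ such that $\mathbb E|N_n-m_n^*|\le C\sqrt n$. Consequently, for $x>0$, an MLE exists with probability at least $1-C/x$ if $m\ge m_n^*+x\sqrt n$, and the likelihood is unbounded with probability at least $1-C/x$ if $m\le m_n^*-x\sqrt n$.*

(ii) *For every $m$,*
$$\Pr(N_n>m)\ge\Pr\{\operatorname{Bin}(\lceil n/2\rceil-1,\tfrac12)\ge m\}.$$
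*In particular, $n/4<m_n^*\le\lceil n/2\rceil$.*

(iii) *Under Assumption 2.1 there is $c=c(b)>0$ such that $m_n^*\le(1/2-c)n$ for all large $n$.*

**Theorem 3.2.** *Suppose that Assumption 2.1 holds and that $m=m(n)$ satisfies $(m-m_n^*)/\sqrt n\to\infty$. There is a constant $C$, depending only on $f$, such that with probability tending to one an MLE exists and every MLE satisfies*

(i) $\mathrm{KL}\big(N(0,\Sigma)\,\|\,N(0,\hat T)\big)\le Cn/m$;

(ii) $\sum_{|j|<n}(1-|j|/n)(\hat r_j-r_j)^2\le C/m$;

(iii) $\|N(0,\hat T_\ell)-N(0,\Sigma_\ell)\|_{TV}\le C\sqrt{\ell/m}$ *for every* $\ell\le n$.

**Remark 3.1.** By (iii), the fitted law converges to $P$ in total variation on windows of any length $\ell=o(n)$. By (ii) and Fejér's theorem, the spectral estimate $\sum_{|j|<n}(1-|j|/n)\hat r_jz^j$ converges to $f$ in $L^2(\sigma)$. Both convergences are in probability.

**Remark 3.2.** For a single trajectory, Theorem 3.1(ii) bounds the probability of existence by $2^{1-\lceil n/2\rceil}$. Almost surely, therefore, the likelihood is unbounded for all large $n$. This is a failure of the method: for ergodic $P$, Birkhoff's theorem recovers every $r_j$ from the same trajectory.

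**Remark 3.3.** By Theorems 2.1 and 3.1(ii), the smallest $m$ giving existence with probability one is exactly $\lceil n/2\rceil$. Under Assumption 2.1 this exceeds $m_n^*$ by a positive fraction of $n$. We do not prove that $m_n^*/n$ converges, nor do we give a lower bound on the width of the window for this particular model.

### 3.2 Random Subspaces and General Covariance Models

Call a Borel family $\mathscr A$ of linear subspaces of $\mathbb R^n$ *increasing* if $\{0\}\notin\mathscr A$, $\mathbb R^n\in\mathscr A$, and every subspace containing a member of $\mathscr A$ belongs to $\mathscr A$. In this subsection $\Sigma$ may be any positive definite matrix.

**Theorem 3.3.** *Let $\mathscr A$ be increasing, and let $N$ be the first $m$ with $\operatorname{span}(X_1,\dots,X_m)\in\mathscr A$. Then, with an absolute constant $C$,*
$$\mathbb E|N-\mathbb EN|\le C\sqrt{\min(\mathbb EN,\ n+1-\mathbb EN)}.$$

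The square root cannot be improved in general. If $\Sigma=I$ and $\mathscr A$ consists of the subspaces orthogonal to no nonzero nonnegative vector, then $N-1$ is $\operatorname{Bin}(n-1,\frac12)$ by (F3) below.

**Corollary 3.1.** *Let $\mathscr M$ be any nonempty set of positive definite matrices that is closed under multiplication by positive scalars. There is a random integer $N$ such that the centered Gaussian likelihood is bounded on $\mathscr M$ exactly when $m\ge N$, and $\mathbb E|N-\mathbb EN|\le C\sqrt{\mathbb EN}$. The true covariance need not belong to $\mathscr M$.*

## 4 Comments on the Technique

For convex cones, Amelunxen, Lotz, McCoy, and Tropp (2014) derive sharp thresholds from the concentration of conic intrinsic volumes. They also obtain tail bounds and a formula for the location, which Theorem 3.3 does not provide. For nonconvex cones, Gordon (1988) gives a one-sided bound on the location. Rossman (2020) studies thresholds for subspaces over finite fields.

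The proof of Theorem 3.3 combines two ideas. The isoperimetric inequality of Talagrand (1993) bounds from below the mean square root of the probability that deleting one direction destroys the property. Tillich and Zémor (2000) used inequalities of this type for thresholds of codes. Hypercontractivity then shows that if deleting one random direction succeeds with probability $\eta$, deleting about $\log^2(1/\eta)$ directions succeeds with constant probability. This step is related to the sampling theorem of Klartag and Regev (2011). The strategy of replacing a rare helpful event by a few additional random constraints is familiar from Friedgut (1999).

Consistency requires more, because a barely bounded likelihood might be maximized at a nearly singular matrix. We first show that about $2\sqrt n$ further records turn existence into a lower bound on $\delta_m$. For this we separate zeros by the backward heat flow, whose zero dynamics appear in Csordas, Smith, and Varga (1994). Averaging over shifts then shows that some fitted prediction filter of nearly maximal order is accurate. This confines the nearly singular directions of $\hat T$ to a set too small to be exploited by the data. The last step uses a packing argument in the manner of Dudley (1978).

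## 5 Auxiliary Results

### 5.1 Quoted Results

For a subset $V$ of a Euclidean unit sphere, let $w(V)=\mathbb E\sup_{v\in V}\langle g,v\rangle$, where $g$ is standard Gaussian. Gaussian concentration, Bernstein's inequality, and bounds on the extreme singular values of Gaussian matrices are used as in Vershynin (2018). We also need the following facts.

**(F1)** (Talagrand (1993).) Let $B\subset\{0,1\}^m$ have uniform measure $\beta$. Let $h_B(x)$ be the number of neighbors of $x$ outside $B$ if $x\in B$, and zero otherwise. Then $\mathbb E\sqrt{h_B}\ge\beta(1-\beta)$.

**(F2)** (Nelson (1973).) If $(G,G')$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, and $\Pr(G\in A)=\eta$, then $\Pr(G\in A,G'\in A)\le\eta^{2/(1+|\rho|)}$.

**(F3)** (Wendel (1962).) The kernel of a standard Gaussian $m\times(d+1)$ matrix contains a nonzero nonnegative vector with probability $\Pr\{\operatorname{Bin}(d,\frac12)\ge m\}$.

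**(F4)** (Gordon (1988).) If $V$ is closed and $w(V)<\sqrt{m-1}$, the kernel of a standard Gaussian matrix with $m$ rows meets $V$ with probability at most $\exp\{-(\sqrt{m-1}-w(V))^2/2\}$. Also, by Sudakov's inequality, any $V$ has an $\varepsilon$-net of cardinality at most $\exp(Cw(V)^2/\varepsilon^2)$.

**(F5)** (Tropp (2012).) Let $Y_i$ be independent positive semidefinite $k\times k$ matrices with $\|Y_i\|\le B$, and let $\mu=\lambda_{\min}(\sum\mathbb EY_i)$. For $0<\varepsilon<1$,
$$\Pr\Big\{\lambda_{\min}\Big(\sum Y_i\Big)\le(1-\varepsilon)\mu\Big\}\le k\,e^{-\varepsilon^2\mu/(2B)}.$$

**(F6)** (Warren (1968).) If $q\ge p$, then $q$ real polynomials of degree at most two in $p$ variables realize at most $(8eq/p)^p$ sign patterns in $\{-,+\}^q$.

**(F7)** (Simon (2005, Sections 1.5, 1.7, 2.2, and 2.4).) For $T\in\mathscr T_n$, let $u_0,\dots,u_{n-1}$ be the orthonormal polynomials for the form $a^\top Ta$, where $u_l$ has degree $l$ and leading coefficient $\kappa_l>0$. Put $u_l^*(z)=z^lu_l(1/z)$.

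- (a) $T_k^{-1}=\sum_{l<k}u_lu_l^\top$ and $\det T_k=\prod_{l<k}\kappa_l^{-2}$.
- (b) Both $u_{l+1}$ and $u_{l+1}^*$ are linear combinations of $zu_l$ and $u_l^*$.
- (c) $u_l$ has no zero on the circle, and $a^\top Ta=\int|a|^2|u_l|^{-2}d\sigma$ whenever $\deg a\le l$. In particular, $T$ is a covariance matrix of the autoregression with spectral density $|u_{n-1}|^{-2}$.
- (d) By the Christoffel–Darboux formula, the entries of $T^{-1}$ are fixed quadratic forms in the coefficients of $u_{n-1}$.
- (e) Under Assumption 2.1, the polynomials $u_l^*$ of the true law converge in $L^2(\sigma)$, as $l\to\infty$, to a function $\psi$ with $|\psi|^2=1/f$.

### 5.2 Structure of the Critical Cone

Let $E_+$ and $E_-$ be the spaces of vectors that are symmetric and antisymmetric under reversal of coordinates. Their dimensions are $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. The zeros of a member of $K$ are invariant under $z\mapsto1/z$, so $K\subset E_+\cup E_-$.

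Fix one of these spaces and denote its dimension by $d+1$. Its members are exactly the polynomials
$$a(z)=\chi(z)\,z^d\,p_a\big((z+z^{-1})/2\big),\qquad \deg p_a\le d,$$
with $p_a$ real. Here $\chi$ is $1$ or $z^2-1$ for odd $n$, and $z+1$ or $z-1$ for even $n$. A nonzero $a$ lies in $K$ exactly when $p_a$ has $d$ zeros in $[-1,1]$. It lies in $K^\circ$ when these zeros are simple and belong to $(-1,1)$. For any $-1\le y_0<\dots<y_d\le1$,
$$(-1)^jp_a(y_j)\ge0\ \text{ for all }j\quad\Longrightarrow\quad a\in K.\tag{5.1}$$
For strict inequalities this is the intermediate value theorem, and the general case follows because $K$ is closed.

**Lemma 5.1.** *For $T\in\mathscr T_n$, each space $E_\pm$ has a $T$-orthonormal basis contained in $K^\circ$, all of whose nonnegative linear combinations lie in $K$. Moreover,*
$$\operatorname{tr}(T^{-1}S)\ge\delta_m^2\operatorname{tr}T^{-1}.\tag{5.2}$$

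*Proof.* By (F7)(c), $a^\top Ta=\int p_a^2\,d\nu$ on $E_\pm$, for a finite measure $\nu$ on $[-1,1]$ with infinite support. Gaussian quadrature gives nodes $-1<y_0<\dots<y_d<1$ and weights $\omega_j>0$ with $a^\top Ta=\sum_j\omega_jp_a(y_j)^2$.

Define $a_j$ by $p_{a_j}(y_j)=(-1)^j\omega_j^{-1/2}$ and $p_{a_j}(y_i)=0$ for $i\ne j$. By (5.1), this basis has the stated properties. Since $T$ commutes with reversal, $E_+$ and $E_-$ are $T$-orthogonal. Hence $T^{-1}=\sum aa^\top$, with the sum over both bases, and (5.2) follows. ∎

**Lemma 5.2.** *For $0<\gamma\le n^{-4}$ there is an invertible linear map $L_\gamma$ of $\mathbb R^n$, preserving $E_\pm$, with $\|L_\gamma-I\|\le Cn^6\gamma$ for an absolute constant $C$ and with the following property. For every nonzero $a\in K$, the polynomial $p_{L_\gamma a}$ has $d$ zeros in $(-1,1)$ at mutual distances at least $\gamma/2$.*

*Proof.* Write $\partial=d/dx$. Suppose first that $p$ has $d$ simple zeros in $[-1,1]$. While they remain simple, the zeros $x_j(\tau)$ of $e^{-\tau\partial^2}p$ are real and satisfy $x_j'=2\sum_{k\ne j}(x_j-x_k)^{-1}$. If $d=1$, the zero does not move. Otherwise, a smallest gap $g=x_{j+1}-x_j$ satisfies
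$$g'=\frac4g-\sum_{k\ne j,j+1}\frac{2g}{(x_{j+1}-x_k)(x_j-x_k)}\ge\frac4g\Big(1-\sum_{l=1}^{d-1}\frac1{l(l+1)}\Big)=\frac4{dg}.$$
So the zeros never collide, and all gaps at time $\tau$ are at least $\sqrt{8\tau/d}$. At $\tau=d\gamma^2/8$ they are at least $\gamma$. Integrating $|x_j'|\le2d\sqrt{d/(8\tau)}$ shows that by this time each zero has moved by at most $d^2\gamma/2$. Both conclusions extend by continuity to polynomials with multiple zeros.

On each of $E_\pm$, define $L_\gamma$ by
$$p(x)\longmapsto(e^{-\tau\partial^2}p)(\varrho x),\qquad \tau=d\gamma^2/8,\quad\varrho=1+2d^2\gamma\le2.$$
This map is invertible and has the required effect on zeros.

In the supremum norm on $[-1,1]$, Markov's inequality bounds both $\partial$ and $x\partial$ by $d^2$. The dilation equals $\exp\{(\log\varrho)x\partial\}$, so the map differs from the identity by at most $Cn^4\gamma$ in that norm. Finally, $\|a\|\le2\|p_a\|_\infty$ and $\|p_a\|_\infty\le n^{3/2}\|a\|$, the latter because the coefficients of $a/\chi$ are signed partial sums of coefficients of $a$. ∎

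## 6 Proofs of the Theorems

### 6.1 Proofs of Theorem 3.3 and Corollary 3.1

After a linear change of coordinates we may assume $\Sigma=I$. Put $R_m=\operatorname{span}(X_1,\dots,X_m)$, with $R_m=\{0\}$ for $m\le0$, and put $p_m=\Pr(N\le m)$. For $m\le n$, rotation invariance shows that, given $R_m$, the span of any $m-t$ specified vectors among $X_1,\dots,X_m$ is a uniform subspace of codimension $t$ in $R_m$.

For $R\in\mathscr A$, let $\eta(R)$ be the probability that a uniform hyperplane of $R$ is not in $\mathscr A$. Put $\eta(R)=0$ for $R\notin\mathscr A$.

*Step 1. For $1\le m\le n$,*
$$p_m(1-p_m)\le2\sqrt m\;\mathbb E\sqrt{\eta(R_m)}.\tag{6.1}$$

Take independent standard Gaussian vectors $X_i^0,X_i^1$, $i\le m$. Let $B$ be the set of $x\in\{0,1\}^m$ with $\operatorname{span}(X_1^{x_1},\dots,X_m^{x_m})\in\mathscr A$, and let $\beta$ be its uniform measure. Then $\mathbb E\beta=p_m$.

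Let $F=\sum_JF_J$ be the orthogonal Hoeffding decomposition of $F(X_1,\dots,X_m)=1\{R_m\in\mathscr A\}$, indexed by $J\subset\{1,\dots,m\}$. Two independent uniform points of the cube agree on $J$ with probability $2^{-|J|}$. Hence
$$\mathbb E\beta^2=\sum_J2^{-|J|}\mathbb EF_J^2\le p_m^2+\tfrac12p_m(1-p_m),$$
and so $\mathbb E\beta(1-\beta)\ge p_m(1-p_m)/2$.

If $x\in B$ and its $i$th neighbor is outside $B$, then the span of the $m-1$ vectors they share is not in $\mathscr A$. For fixed $x$, the conditional mean of $h_B(x)$, given the span $R$ selected by $x$, is therefore at most $m\eta(R)$. Jensen's inequality and (F1) give (6.1).

*Step 2. For integers $j\ge1$ and $1\le m\le n$,*
$$\Pr\{\eta(R_m)\ge e^{-j}\}\le2e^2\Pr(m-j^2<N\le m).\tag{6.2}$$

Fix an $m$-dimensional $R$ with $\eta=\eta(R)\ge e^{-j}$, and put $t=j^2$. It suffices to show that, given $R_m=R$, we have $R_{m-t}\notin\mathscr A$ with probability at least $1/(2e^2)$. This is clear if $t\ge m$.

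Otherwise, let $A=\{x\in R\setminus\{0\}:R\cap x^\perp\notin\mathscr A\}$, a set of Gaussian measure $\eta$ in $R$. Let $G:\mathbb R^t\to R$ be a standard Gaussian linear map. The subspace $R\cap(\operatorname{range}G)^\perp$ is uniform of codimension $t$. It is outside $\mathscr A$ whenever $Gu\in A$ for some $u$.

Let $Z$ be the spherical probability measure of the set of unit vectors $u$ with $Gu\in A$. Then $\mathbb EZ=\eta$. The inner product $\rho$ of two independent uniform unit vectors in $\mathbb R^t$ satisfies $\mathbb Ee^{s\rho}\le e^{s^2/(2t)}$. By (F2),
$$\mathbb EZ^2\le\mathbb E\,\eta^{2/(1+|\rho|)}\le\eta^2\,\mathbb Ee^{2j|\rho|}\le2e^2\eta^2.$$
Thus $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge1/(2e^2)$, which proves (6.2).

*Step 3.* For $0\le\eta\le1$ we have $\sqrt\eta\le\sum_{j\ge1}e^{-(j-1)/2}1\{\eta\ge e^{-j}\}$. There are $j^2$ integers $m$ with $N\le m<N+j^2$, and each satisfies $\sqrt m\le j\sqrt{2N}$. If $N'$ is an independent copy of $N$, then (6.1) and (6.2) yield
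$$\mathbb E|N-\mathbb EN|\le\mathbb E|N-N'|=2\sum_mp_m(1-p_m)\le C\sum_{j\ge1}j^3e^{-j/2}\,\mathbb E\sqrt N\le C'\sqrt{\mathbb EN}.$$

The family $\{R:R^\perp\notin\mathscr A\}$ is also increasing. The flag $(R_{n-m}^\perp)_{0\le m\le n}$ has the same law as $(R_m)_{0\le m\le n}$ and enters this family at time $n+1-N$. This gives the other bound. ∎

*Proof of Corollary 3.1.* Write $D_S$ for $D$, and $\Pi_R$ for the orthogonal projection onto $R$. Let $\mathscr A$ consist of the $R$ with $\inf_{\mathscr M}D_{\Pi_R}>-\infty$. This family is Borel, because the infimum is upper semicontinuous in $R$.

The function $D_S$ is increasing in $S$, and $D_{cS}(T)=D_S(T/c)+n\log c$. If $S$ has range $R$, then $c\Pi_R\preceq S\preceq c'\Pi_R$ for some $c,c'>0$. So the likelihood is bounded exactly when $R\in\mathscr A$. The family is closed under enlarging $R$, contains $\mathbb R^n$, and omits $\{0\}$ by scale invariance. Theorem 3.3 applies. ∎

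### 6.2 Proofs of Theorems 2.1 and 3.1

*Proof of Theorem 2.1.* If $m\ge\lceil n/2\rceil$, then almost surely no nonzero vector of $E_+$ or of $E_-$ is orthogonal to the records. Hence $N_n\le\lceil n/2\rceil$.

If $\delta_m>0$, then (5.2) gives $D(T)\ge\sum_i(\log\lambda_i+\delta_m^2/\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $T$. The sublevel sets of $D$ in $\mathscr T_n$ are therefore compact, and an MLE exists.

Suppose that $a\in K^\circ$ is orthogonal to the records. Define a real positive semidefinite Toeplitz matrix $T^0$ by $v^\top T^0v=\sum_{a(\zeta)=0}|v(\zeta)|^2$. Its kernel is spanned by $a$, so the records lie in its range. Thus $D(T^0+\varepsilon I)\to-\infty$ as $\varepsilon\downarrow0$. This is the mechanism of Fuhrmann and Miller (1988).

It remains to pass from $K$ to $K^\circ$. Let $\mathbf X$ be the matrix with rows $X_1^\top,\dots,X_m^\top$. If $\ker\mathbf X$ meets $K\setminus\{0\}$, then $\ker(\mathbf XL_\gamma^{-1})$ meets $K^\circ$. As $\gamma\downarrow0$, the law of $\mathbf XL_\gamma^{-1}$ tends to that of $\mathbf X$ in total variation. Hence $\Pr(N_n>m)\le\Pr(\ker\mathbf X\cap K^\circ\ne\emptyset)$. The second event is contained in the first, so they agree almost surely. ∎

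*Proof of Theorem 3.1.* (i) Apply Theorem 3.3 to $\mathscr A=\{R:R^\perp\cap K=\{0\}\}$, and use Markov's inequality and Theorem 2.1.

(ii) Take the basis $a_0,\dots,a_d$ of $E_+$ given by Lemma 5.1 for $T=\Sigma$, where $d=\lceil n/2\rceil-1$. The matrix $(X_i^\top a_j)$ is standard Gaussian. A nonzero nonnegative vector in its kernel produces a nonzero member of $K$ orthogonal to the records. So (F3) gives the inequality. Summing over $m\ge0$ gives $m_n^*\ge1+d/2>n/4$.

(iii) Fix $E=E_+$ or $E_-$. For $a\in E$, let $A(\lambda)$ be $e^{-i(n-1)\lambda/2}a(e^{i\lambda})$, divided by $i$ if $E=E_-$. This function is real. Define
$$\Phi(a)=\frac1{2\pi n^2}\int_0^{2\pi}(AA''-A'^2)^+\,d\lambda.$$
If $a\in K$, then $A$ is a multiple of $\prod_j\sin((\lambda-\lambda_j)/2)$ with real $\lambda_j$. So $\log|A|$ is concave between zeros, and $\Phi(a)=0$. Parseval's identity gives $\|A'\|\le n\|a\|$ and $\|A''\|\le n^2\|a\|$. Therefore
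$$|\Phi(a)-\Phi(a')|\le2\|a-a'\|(\|a\|+\|a'\|).\tag{6.3}$$

If $a$ is standard Gaussian in $E$ for the Euclidean norm, then
$$\mathbb EA(\lambda)A(\lambda')=\tfrac12\sum_\nu\{\cos\nu(\lambda-\lambda')\pm\cos\nu(\lambda+\lambda')\},$$
where $\nu=j-(n-1)/2$, $0\le j<n$. For $\lambda=\lambda'\in[\pi/4,3\pi/4]$, summation by parts shows that derivatives of order $r$ of the second sum are $O(n^r)$. Thus the covariance matrix of $n^{-1/2}(A,A'/n,A''/n^2)$ converges uniformly on this interval to the positive definite matrix
$$\begin{pmatrix}\mu_0&0&-\mu_2\\0&\mu_2&0\\-\mu_2&0&\mu_4\end{pmatrix},\qquad\mu_r=\int_0^{1/2}x^r\,dx.$$

Now equip $E$ with the inner product given by $\Sigma$, and let $g$ be standard Gaussian for it. The Euclidean covariance of $g$ lies between $bI$ and $b^{-1}I$. The corresponding triple therefore has covariance bounded above and below on the same interval, and $\mathbb E\Phi(g)\ge c_1n$.

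Apply (6.3) to $g$ and a nearest point of $K\cap E$. The Cauchy–Schwarz inequality gives $\mathbb E\operatorname{dist}_\Sigma^2(g,K\cap E)\ge3cn$, for some $c=c(b)>0$. Let $V$ be the set of $\Sigma$-unit vectors of $K\cap E$. Since $K$ is a union of lines,
$$w(V)^2\le\mathbb E\big\{\|g\|_\Sigma^2-\operatorname{dist}_\Sigma^2(g,K\cap E)\big\}\le\lceil n/2\rceil-3cn.$$
The maps $a\mapsto X_i^\top a$ are standard Gaussian functionals for this inner product. By (F4), applied to both $E_+$ and $E_-$, the probability that $N_n>\lfloor(1/2-2c)n\rfloor$ is exponentially small. This proves (iii). ∎

### 6.3 Proof of Theorem 3.2

Assume the hypotheses of the theorem. Then $m\ge n/4$ for large $n$. Constants $c,C$ depend only on $f$, and "w.h.p." means with probability tending to one.

**Lemma 6.1.** *W.h.p., $\delta_m^2\ge\exp(-C\sqrt n\log n)$.*

*Proof.* If $m>4n$, then $S\succeq cI$ w.h.p. Suppose that $m\le4n$. Put
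$$t=\lceil\sqrt n\rceil,\qquad m_1=\min(m,n),\qquad m_0=m_1-2t.$$
Let $\mathbf X_0$ and $\mathbf X_1$ have as rows the first $m_0$ and the first $m_1$ records. By Theorem 3.1, $N_n\le m_0$ w.h.p.

Put $\gamma=n^{-8}$. Let $\Gamma\subset[-1,1]$ be a grid containing $\pm1$, with mesh at most $\gamma/4$ and at most $10n^8$ points. Let $\mathscr F$ be the family of spaces $\{a\in E_\pm:p_a=0\text{ on }Y\}$ with $Y\subset\Gamma$ and $|Y|\le d+1$. Then $|\mathscr F|\le n^{Cn}$.

We claim that, for $\eta=\exp(-C'\sqrt n\log n)$ with $C'$ large, w.h.p. $\|\mathbf X_1\|\le n$ and every $F\in\mathscr F$ has the following properties.

(α) If $\dim F\le m_0+t$, then $\|\mathbf X_1v\|\ge\eta\|v\|$ for all $v\in F$.

(β) If $\dim F\ge m_0+t$, then every $y\in\mathbb R^{m_0}$ equals $\mathbf X_0v$ for some $v\in F$ with $\|v\|\le\|y\|/\eta$.

For (α), take an $(\eta/n)$-net of the unit sphere of $F$, with at most $(3n/\eta)^{\dim F}$ points. Each point $v$ satisfies $\|\mathbf X_1v\|\le2\eta$ with probability at most $(C\eta)^{m_1}$. So the probability that (α) fails for $F$ while $\|\mathbf X_1\|\le n$ is at most $(Cn)^n\eta^t$. For (β), apply the same argument to the adjoint map $\mathbb R^{m_0}\to F$. It sends each fixed unit vector to a Gaussian vector in $F$ with covariance at least $bI$, and the same bound results. A union bound proves the claim.

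Work on this event, with $N_n\le m_0$, and put $\delta=\eta^2/(10n)$. Call a vector *separated* if it lies in $L_\gamma(K)$. We show that no separated unit vector $a$ satisfies $\|\mathbf X_1a\|\le2\delta$.

Suppose that one does. After a change of sign, there are grid points $y_0<\dots<y_d$ with $(-1)^jp_a(y_j)>0$. The corresponding weak inequalities define a simplicial cone $Q\subset K$, and the span of each face of $Q$ belongs to $\mathscr F$. Put $y=\mathbf X_0a$.

Starting at $a$, we move within $Q$ through points $a'$ with $\mathbf X_0a'=\theta y$, where $\theta$ decreases from $1$. Let $F$ be the span of the smallest face containing the current point. If $\theta=0$ or $\dim F<m_0+t$, stop. Otherwise use (β) to choose $v\in F$ with $\mathbf X_0v=-y$ and $\|v\|\le2\delta/\eta$. Move in direction $v$ until $\theta=0$ or a smaller face is reached, and repeat.

The total time is at most one. The procedure therefore ends at some $a'\in Q$ with $\|a'-a\|\le2\delta/\eta\le1/2$. The case $\theta=0$ contradicts $N_n\le m_0$. In the other case (α) gives
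$$\eta/2\le\|\mathbf X_1a'\|\le2\delta+2n\delta/\eta\le2\eta/5,$$
again a contradiction.

Since $\|L_\gamma-I\|=O(n^{-2})$, the Kullback–Leibler divergence between the laws of $\mathbf X_1$ and $\mathbf X_1L_\gamma^{-1}$ is $O(m_1n\cdot n^{-4})=o(1)$. So w.h.p. the lower bound on separated vectors holds for $\mathbf X_1L_\gamma^{-1}$ as well. Applying it to $L_\gamma a$ gives $\|\mathbf X_1a\|\ge\delta\|a\|$ for all $a\in K$. Hence $\delta_m^2\ge\delta^2/(4n)$. ∎

In particular, an MLE exists w.h.p. Optimality under scaling gives $\operatorname{tr}(\hat T^{-1}S)=n$. By (5.2), w.h.p. every MLE therefore satisfies
$$\lambda_{\min}(\hat T)\ge\exp(-C\sqrt n\log n).\tag{6.4}$$

Put $H=\lfloor n/\log^4n\rfloor$. Given a sequence $(\alpha_n)$, let $\mathscr G_n$ be the set of $T\in\mathscr T_n$ whose orthonormal polynomials satisfy $\|u_l^*-\psi\|\le\alpha_n$ for some $l$ with $n-H\le l<n$.

**Lemma 6.2.** *There is a deterministic sequence of positive numbers $\alpha_n\to0$ such that w.h.p. every MLE belongs to $\mathscr G_n$.*

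*Proof.* Put $s=\lfloor n^{1/4}\rfloor$, $k=n-s$, and $\varepsilon=\log^{-5}n$. Let $\bar S$ be the average of the $s+1$ principal blocks of $S$ on $k$ consecutive coordinates. Then $\bar S=m^{-1}\sum_iY_i$, where
$$Y_i=\frac{M_iM_i^\top}{s+1},\qquad M_i=(X_{i,p+q})_{0\le p<k,\ 0\le q\le s}.$$
Stationarity gives $\mathbb EY_i=\Sigma_k$, and Parseval's identity gives $\|M_i\|\le\sup_{|z|=1}|X_i(z)|$.

This supremum is at most twice the maximum over $Cn$ equally spaced points. So its square exceeds $n^{9/8}$ with probability at most $Cn\exp(-cn^{1/8})$. Replace $Y_i$ by zero on that event. This decreases $Y_i$, changes its mean by $o(\varepsilon)$, and bounds its norm by $n^{7/8}$. Applying (F5) after conjugation by $\Sigma_k^{-1/2}$, we obtain $\bar S\succeq(1-\varepsilon)\Sigma_k$ w.h.p.

The inverse of a positive definite matrix dominates the inverse of each principal block, padded with zeros. All blocks of $\hat T$ on $k$ consecutive coordinates equal $\hat T_k$. Thus
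$$n=\operatorname{tr}(\hat T^{-1}S)\ge\operatorname{tr}(\hat T_k^{-1}\bar S)\ge(1-\varepsilon)\operatorname{tr}(\hat T_k^{-1}\Sigma_k).$$
Also $\operatorname{tr}(\Sigma^{-1}S)\le n+\sqrt n$ w.h.p., so $D(\hat T)\le D(\Sigma)$ implies $\log\det\hat T\le\log\det\Sigma+\sqrt n$. Taking Schur complements and using (6.4),
$$\log\det\hat T_k-\log\det\Sigma_k\le Cs\sqrt n\log n.$$
Together these bounds give
$$\operatorname{tr}(\hat T_k^{-1}\Sigma_k)-k+\log\det\hat T_k-\log\det\Sigma_k\le Cn/\log^5n.\tag{6.5}$$

Let $\hat u_l$ and $u_l$ be the orthonormal polynomials of $\hat T$ and $\Sigma$. Write $\hat u_l=\rho_lu_l+v_l$, with $\rho_l>0$ and $\deg v_l<l$. By (F7)(a), the left side of (6.5) equals
$$\sum_{l<k}\big(\rho_l^2-1-2\log\rho_l+\|v_l\|_\Sigma^2\big)\ \ge\ \sum_{l<k}\big((\rho_l-1)^2+\|v_l\|_\Sigma^2\big)=\sum_{l<k}\|\hat u_l-u_l\|_\Sigma^2.$$
Hence $\|\hat u_l^*-u_l^*\|^2\le C/\log n$ for some $l$ with $n-H\le l<k$. Now use (F7)(e). ∎

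Fix this sequence $(\alpha_n)$. For $0<\tau\le1$, let $V_n(\tau)$ be the deterministic set of unit vectors $v$ with $v^\top Tv\le\tau$ for some $T\in\mathscr G_n$.

**Lemma 6.3.** $w(V_n(\tau))\le(C\sqrt\tau+o(1))\sqrt n$.

*Proof.* Take $v\in V_n(\tau)$, with corresponding $T$ and $l$, and put $U=u_l^*$. All $o(1)$ terms below are uniform in these choices. Write $v=v_0+v_1$, where $v_0$ is the $T$-orthogonal projection of $v$ onto the polynomials of degree at most $l$. By (F7)(b) and (c), on the circle,
$$\int|v_0|^2|U|^{-2}d\sigma\le\tau,\qquad v_1=Az^l\overline U+BU,\tag{6.6}$$
where $A$ and $B$ are polynomials of degree at most $H$.

Divide the circle into $J=\lfloor n/\log n\rfloor$ equal arcs $I$ with centers $z_I$. For any $\zeta\in\mathbb C$,
$$\sum_I\min\Big(1,\frac{\pi}{J|z_I-\zeta|}\Big)\le C\log n.$$
Sum this over the zeros $\zeta$ of $A$ and $B$, ignoring a polynomial that vanishes identically. The total is $O(J/\log^2n)$. Hence, for all but $O(J/\log n)$ arcs, the contribution of the arc is at most $1/\log n$. Factoring $A$ and $B$ shows that on each such arc
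$$A(z)=(1+o(1))A(z_I),\qquad B(z)=(1+o(1))B(z_I).\tag{6.7}$$

Let $\tilde\psi$ be the step function that equals the average $\psi_I$ of $\psi$ on each arc $I$. Then $\beta_n:=\alpha_n+\|\psi-\tilde\psi\|\to0$. The set
$$\Omega_0=\{|U-\psi|>\sqrt{\beta_n}\}\cup\{|U-\tilde\psi|>\sqrt{\beta_n}\}$$
has measure at most $2\beta_n$. Outside it, $|U|$ and $|\tilde\psi|$ are bounded away from zero and infinity.

Call an arc *good* if it satisfies (6.7) and at most one tenth of it lies in $\Omega_0$. Let $\Omega$ be the union of the good arcs with $\Omega_0$ removed. Then $\sigma(\Omega^c)=o(1)$.

Define $y=a_Iz^l+b_I$ on each good arc, where $a_I=A(z_I)\overline{\psi_I}$ and $b_I=B(z_I)\psi_I$. Put $y=0$ elsewhere, and let
$$\Theta^2=\sum_{I\text{ good}}\sigma(I)(|a_I|^2+|b_I|^2).$$
Since $l/J\to\infty$, we have $\int_Iz^l\,d\sigma=o(\sigma(I))$. Consequently
$$\|y\|^2=(1+o(1))\Theta^2,\qquad\|y1_{\Omega^c}\|^2\le\Theta^2/5,\qquad\|(v_1-y)1_\Omega\|\le o(1)\Theta.$$
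By (6.6), $\|v_01_\Omega\|\le C\sqrt\tau$, and so $\|v_11_\Omega\|\le C$. The three relations above now give $\Theta\le C$. Therefore
$$\|y\|\le C,\qquad\|(v-y)1_\Omega\|\le C\sqrt\tau+o(1),\qquad\|(v-y)1_{\Omega^c}\|\le C.$$

Let $\Pi_l$ be the orthogonal projection of $L^2(\sigma)$ onto the span of the $2J$ functions $1_I$ and $z^l1_I$. For every $g\in\mathbb R^n$, Hölder's inequality gives
$$\langle g,v\rangle\le C\max_{l<n}\|\Pi_lg\|+(C\sqrt\tau+o(1))\|g\|+o(1)\|g\|_{L^4(\sigma)}.$$
The right side does not depend on $v$. For standard Gaussian $g$ we have $\mathbb E\|\Pi_lg\|^2\le2J$, so concentration gives
$$\mathbb E\max_l\|\Pi_lg\|\le\sqrt{2J}+\sqrt{2\log n}=o(\sqrt n).$$
Also $\mathbb E\|g\|_{L^4(\sigma)}^4\le3n^2$. Taking expectations proves the lemma. ∎

For a symmetric matrix $W$, put $Z(W)=\operatorname{tr}\{W(\Sigma^{-1/2}S\Sigma^{-1/2}-I)\}$. Diagonalizing $W$ and applying Bernstein's inequality gives
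$$\Pr\big\{|Z(W)|>C\|W\|_F(\sqrt{x/m}+x/m)\big\}\le2e^{-x}.\tag{6.8}$$
Define the cone
$$\mathscr L=\{\theta I+\Sigma^{1/2}(T^{-1}-T'^{-1})\Sigma^{1/2}:\ \theta\in\mathbb R,\ T,T'\in\mathscr T_n\}.$$

**Lemma 6.4.** *There is a constant $C_0$ such that w.h.p. $|Z(W)|\le C_0\sqrt{n/m}\,\|W\|_F$ for all $W\in\mathscr L$.*

*Proof.* By (F7)(d), $\mathscr L$ lies in the image of a polynomial map of degree two in $p=2n+1$ variables. Suppose that $M$ members of $\mathscr L$ have unit Frobenius norm and mutual distances greater than $\varepsilon$, where $\varepsilon\le1$.

A standard Gaussian linear functional gives opposite signs to a specified pair with probability at least $\varepsilon/\pi$. By a union bound, there are $q=p+\lceil(2\pi/\varepsilon)\log M\rceil$ linear functionals that give the $M$ matrices distinct sign patterns without zeros. So (F6) yields
$$M^{1/p}\le8e\Big(2+\frac{2\pi}{\varepsilon}\,\frac{\log M}{p}\Big),$$
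and hence $\log M\le Cn\log(2/\varepsilon)$.

The unit-norm members of $\mathscr L$ thus have $2^{-j}$-nets of cardinality at most $e^{Cn(j+1)}$, for $j\ge0$. Apply (6.8) with $x=C'n(j+1)$ to the points of the first net, and to the differences of norm at most $3\cdot2^{-j}$ between points of the $j$th and $(j-1)$st nets. For large $C'$, all these bounds hold simultaneously w.h.p. Summing over $j$ bounds $|Z|$ on the unit-norm members by $C(\sqrt{n/m}+n/m)$. Finally, $n/m\le4$. ∎

*Completion of the proof.* For $T\in\mathscr T_n$, let $W_T=\Sigma^{1/2}T^{-1}\Sigma^{1/2}-I$. This matrix belongs to $\mathscr L$ and has eigenvalues $w_i>-1$. Put
$$R_T=\|W_T\|_F,\qquad\Delta_T=\sum_i\{w_i-\log(1+w_i)\}=2\,\mathrm{KL}\big(N(0,\Sigma)\,\|\,N(0,T)\big).$$
Then $D(T)-D(\Sigma)=\Delta_T+Z(W_T)$. We use the elementary inequality
$$w-\log(1+w)\ge\frac{w^2}{2(1+|w|)},\qquad w>-1.\tag{6.9}$$
By Lemma 6.4, w.h.p. every MLE satisfies
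$$\frac{R_{\hat T}^2}{2(1+R_{\hat T})}\le\Delta_{\hat T}\le|Z(W_{\hat T})|\le C_0\sqrt{n/m}\,R_{\hat T}\le2C_0R_{\hat T}.\tag{6.10}$$

We show that $R_{\hat T}$ is bounded. For constants $\rho\in(0,1)$ and $R_0\ge1/\rho$ to be chosen, consider the deterministic set
$$\mathscr W_n=\{W_T/R_T:\ T\in\mathscr G_n,\ R_T>R_0,\ \Delta_T\le2C_0R_T\}.$$
For such a $T$, every eigenvalue $w_i\le\rho R_T$ has $|w_i|\le\rho R_T$, because $\rho R_T\ge1$. By (6.9), the sum of the squares of these eigenvalues is at most $8C_0\rho R_T^2$.

There are at most $\rho^{-2}$ other eigenvalues. If $e$ is a unit eigenvector for one of them, then $v=\Sigma^{-1/2}e$ satisfies $v^\top Tv=(1+w_i)^{-1}\le(\rho R_0)^{-1}$. So $v/\|v\|\in V_n(C/(\rho R_0))$, provided that $R_0$ is large.

Approximate each of these eigenvectors, and each corresponding ratio $w_i/R_T$, within $\rho^3$. By Lemma 6.3 and Sudakov's inequality, $\mathscr W_n$ has a $C\sqrt\rho$-net $\mathscr N_n\subset\mathscr W_n$ in Frobenius norm with
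$$|\mathscr N_n|\le\exp\{(C_\rho/R_0+o(1))n\},$$
where $C_\rho$ does not depend on $R_0$.

Differences of members of $\mathscr W_n$ belong to $\mathscr L$. Apply Lemma 6.4 to these differences, and (6.8) with a union bound to the net. If $R_0\ge C_\rho$, then w.h.p.
$$\sup_{W\in\mathscr W_n}|Z(W)|\le C\sqrt\rho+C\sqrt{C_\rho/R_0}+o(1).$$
Choose first $\rho$ and then $R_0$ so that the right side is less than $1/4$ for large $n$.

If an MLE had $R_{\hat T}>R_0$, then Lemma 6.2 and (6.10) would put $W_{\hat T}/R_{\hat T}$ in $\mathscr W_n$. But (6.10) would also give $|Z(W_{\hat T}/R_{\hat T})|\ge1/4$. Therefore w.h.p. every MLE has $R_{\hat T}\le R_0$. Substituting this in (6.10) gives
$$R_{\hat T}\le C\sqrt{n/m},\qquad\Delta_{\hat T}\le Cn/m,$$
which proves (i).

Since $\Delta_{\hat T}$ is bounded, the numbers $1+w_i$ are bounded away from zero and infinity. Hence $\|\hat T-\Sigma\|_F^2\le CR_{\hat T}^2\le Cn/m$. The left side equals $\sum_{|j|<n}(n-|j|)(\hat r_j-r_j)^2$, so (ii) holds.

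Finally, $(\ell-|j|)/(n-|j|)\le\ell/n$ for $|j|<\ell\le n$. Thus $\|\hat T_\ell-\Sigma_\ell\|_F^2\le C\ell/m$. Both matrices have eigenvalues bounded away from zero and infinity, so the Kullback–Leibler divergence between the corresponding Gaussian laws is at most $C\ell/m$. Pinsker's inequality gives (iii). ∎
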